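# Noisy Feedback in Sequential Bilevel Linear Programming: Quasi-Polynomial Learning of Perturbed, Well-Conditioned Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Leader repeatedly changes the right-hand side of a Follower's linear program, which has $n$ variables and an unknown cost vector. She observes his response and his total cost, both with error. We study well-conditioned instances, in which the response to every action is unique and nondegenerate by an inverse-polynomial margin. Such instances can take exponentially long to learn, even from exact feedback. We show that a small random perturbation of all entries of the constraint matrix, independent of the costs, changes this. For instances of polynomial size and a perturbation of inverse-polynomial magnitude, $n^{O(\log n)}$ periods under Gaussian noise suffice, with high probability, to identify the response to every action. The bound does not depend on the number of actions. Some instances require $n^{\Omega(\log n/\log\log n)}$ periods, so no policy is polynomial. Both bounds follow from a trade-off between the accuracy of the feedback and the number of periods.

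## 1. Introduction

**Motivation.** In sequential bilevel linear programming, a Leader tries to find her best action by watching how a Follower with unknown costs reacts to her. A policy is judged by its *time stability*, the first period from which all its actions are optimal.

When the Leader's profit equals the Follower's cost, observing the responses and costs gives time stability linear in the number of the Follower's activities (Borrero et al. 2019). Borrero et al. (2022) introduced the asymmetric model, in which the two objectives are unrelated. Their bound is the number of distinct feasible regions that the Leader can impose, which may be exponential. They asked whether it is tight and how it could be improved.

Their feedback is exact. Yet in the smuggling application that motivates the model, the Follower's cost is inferred from market prices and enforcement records. A guarantee that needs many correct digits of that cost says little about such data.

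Neighboring work does not settle what can be learned from inexact feedback. Letchford et al. (2009) and Peng et al. (2019) learn commitments in explicitly listed games, and Roth et al. (2016) rely on a Follower with a strongly concave utility. Zhao et al. (2023) prove exponential lower bounds against an informed Follower in other parametric games. Jabbari et al. (2016) predict the solutions of unknown linear programs with few mistakes, but there the environment supplies the inputs on which the prediction fails. Our Leader must find these inputs herself, among exponentially many.

**Research goal.** We ask whether the exponential obstacle survives a small random perturbation of the constraints, as in the smoothed analysis of Spielman and Teng (2004), when the feedback is inexact. We make three assumptions:

- The Follower's problem is well-conditioned at every action, with a condition number $\kappa$.
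- Every entry of his $m\times n$ constraint matrix receives an independent perturbation of size $\sigma$. The perturbation is too small to change any optimal basis, and it is independent of his costs.
- The Leader knows the constraints and observes the response and its cost with error.

**Contribution.** Our main result, Theorem 3, relates accuracy to time. Let $\Lambda=mn\kappa/(\sigma\delta)$, where $\delta$ is the failure probability. Whenever
$$\binom{p+q}{q}>n^2,$$
errors of size $\Lambda^{-Cp}$ allow time stability $\Lambda^{Cq}$, for an absolute constant $C$. The policy identifies the response to every action and knows when it has done so. Theorem 1 gives lower bounds for all policies under the same assumptions.

When $m$, $\kappa$ and $1/\sigma$ are polynomial in $n$, the two theorems give the following bounds.

| Feedback | Periods that suffice | Periods needed on some instances |
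|---|---|---|
| Errors up to $n^{-\beta}$, for a large constant $\beta$ | $\exp(n^{O(1/\beta)})$ | $\exp(n^{\Omega(1/\beta)})$ |
| Gaussian noise of unit variance | $n^{O(\log n)}$ | $n^{\Omega(\log n/\log\log n)}$ |
| Errors up to $2^{-n^{\varepsilon}}$, for fixed $\varepsilon\in(0,1)$ | $n^{O(1/\varepsilon)}$ | |

Without the perturbation, a constant fraction of $2^{\Omega(n)}$ actions must sometimes be tried, even with exact feedback. Thus no policy improves the bound of Borrero et al. (2022) by more than a constant factor in the worst case. We know of no earlier subexponential guarantee for their model under inexact feedback.

The upper bound rests on one observation. If a change of costs is almost invisible on a family of responses, then those responses are approximate eigenvectors of certain $n\times n$ matrices. The eigenvalues are the resulting changes in the dual prices. This limits how many different effects an invisible change can have.

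We use several known ideas: barycentric spanners (Awerbuch and Kleinberg 2004), learning from counterexamples (Angluin 1988), and the perceptron bound (Novikoff 1962). Differentiating a dependence that holds at a generic point is familiar from rigidity theory (Connelly 2005). Forcing a search to return a canonical answer is the idea behind pseudodeterministic algorithms (Gat and Goldwasser 2011). Our packing argument is related to the lemma of Schwartz (1980) and to the discrete Remez inequality of Yomdin (2011).

**Structure of the paper.** Section 2 states the model. Section 3 gives the lower bounds, and Section 4 the policy and its guarantees. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Problem Formulation

**Overview.** In period $t$ the Leader chooses $x^t$ from a finite set $X$. The Follower chooses $y^t$ to minimize $c^\top y$ over
$$Y(x^t)=\{y\in\mathbb R^n_+ : Fy+Lx^t\le f\},\qquad F\in\mathbb R^{m\times n}.$$
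The Leader earns $b^\top x^t+d^\top y^t$. The time stability $\tau$ is the first period from which every action played maximizes this profit under the true $c$. We assume $n\ge2$.

**The Follower's response.** Write the constraints as $Gy\le g(x)$. The first $m$ rows of $G$ are those of $F$, and row $m+j$ expresses $-y_j\le0$. A *basis* is a set $I$ of $n$ constraints with $G_I$ invertible. Let
$$y(x,I)=G_I^{-1}g_I(x).$$
For $h\in\mathbb R^n$, let $\lambda(I;h)\in\mathbb R^{m+n}$ be the solution of $h+G^\top\lambda=0$ that vanishes outside $I$. These *multipliers* are linear in $h$ and satisfy
$$\lambda_{m+j}(I;h)=h_j+\sum_{i\le m}F_{ij}\lambda_i(I;h). \tag{1}$$
If $y(x,I)$ is feasible and $\lambda(I;c)\ge0$, then $y(x,I)$ is an optimal response. It is the only one if the multipliers in $I$ are all positive.

**Conditioning.** Fix $\kappa\ge1$ and a *nominal* matrix $\bar F$ with entries in $[-\kappa,\kappa]$. A bar marks quantities computed with $\bar F$ in place of $F$.

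**Definition 1.** A pair $(x,I)$ is *regular* if:

- the entries of $\bar G_I^{-1}$ and of $\bar y(x,I)$ lie in $[-\kappa,\kappa]$; and
- every nominal constraint outside $I$ has slack at least $1/\kappa$ at $\bar y(x,I)$.

A vector $c\in[-\kappa,\kappa]^n$ is *$\kappa$-stable* if every $x\in X$ belongs to a regular pair $(x,I)$ with $\bar\lambda_i(I;c)\ge1/\kappa$ for all $i\in I$. This basis is unique and is denoted by $I(x;c)$. A regular pair is *correct* if $I=I(x;c)$.

*Example 1.* Let $\bar F$ be totally unimodular, and let $L$, $f$, $c$ and the actions be integral. Suppose that every nominal response is unique and nondegenerate. The relevant slacks and multipliers are then positive integers. Hence $c$ is $\kappa$-stable for any $\kappa\ge1$ that bounds the entries of $c$ and of the responses. ■

**Information setting.** First, a $\kappa$-stable vector $c$ is fixed. The actual matrix is then $F=\bar F+E$, where the entries of $E$ are independent and uniform on $[-\sigma,\sigma]$, with
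$$0<\sigma\le\sigma_0:=(2n\kappa)^{-4}.$$
The matrix is drawn once and is the same in all periods. The Leader knows $\bar F$, $F$, $\kappa$ and all other data except $c$.

**Lemma 1.** *Let $c$ be $\kappa$-stable, let the entries of $E$ lie in $[-\sigma_0,\sigma_0]$, and let $(x,I)$ be regular.*

*(i) The absolute row and column sums of $G_I^{-1}$ are at most $2n\kappa$. Every constraint outside $I$ has slack at least $1/(2\kappa)$ at $y(x,I)$.*

*(ii) If the pair is correct, then $\lambda_i(I;c)\ge1/(2\kappa)$ for all $i\in I$, and $y(x,I)$ is the unique response to $x$.*

*(iii) The pair is correct if and only if $\lambda(I;c)\ge0$.*

**Feedback.** Under the Response-Perfect feedback of Borrero et al. (2022), the Leader sees $y^t$ and $z^t=c^\top y^t$. We use two inexact versions:

- *$\eta$-accurate feedback:* each of these $n+1$ numbers is reported with an arbitrary error of magnitude at most $\eta$.
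- *Noisy feedback:* each is reported with independent standard Gaussian noise.

If $\eta<1/(8n\kappa^2)$, then $\eta$-accurate feedback determines every slack to within less than $1/(4\kappa)$. By Lemma 1, the Leader can then read off the basis $I(x^t;c)$.

## 3. Masked Instances

The following construction hides the Leader's only profitable action. Additional activities, which we call *masks*, absorb the information that the Follower's total cost would otherwise carry.

*Example 2.* Fix integers $k,p\ge1$ and $n\ge 2k+1+\sum_{j\le p}\binom kj$. Let $\kappa=4n$, $0<\sigma\le\sigma_0$ and $\rho=\sigma^{1/4}$.

An action is a sign vector $x\in\{-1,1\}^k$. For $\alpha\subseteq\{1,\dots,k\}$ write $\chi_\alpha(x)=\prod_{i\in\alpha}x_i$. We encode $x$ by the binary vector with entries $(1+\chi_\alpha(x))/2$ for $1\le|\alpha|\le p$. The right-hand sides below are affine in this encoding.

The activities are $y_0$, the activities $v_{i,j}$ for $i\le k$ and $j\in\{-1,1\}$, and masks $u_\alpha$ for $|\alpha|\le p$. Idle activities bring the total to $n$. The nominal constraints are
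$$v_{i,j}+y_0\ge\frac{1+3jx_i}{2},\qquad u_\emptyset\ge2,\qquad u_\alpha\ge2+\rho^{|\alpha|-1}\chi_\alpha(x)\quad(\alpha\ne\emptyset).$$
In addition, $y_0\le1$ and every other activity is at most $4$. Thus $m\le2n$. The Leader's profit is $y_0$.

The cost vector is $c=c^0+U+h^\xi$, defined as follows.

- The vector $c^0$ equals $3k-1$ on $y_0$, equals $3k+1$ on the masks, and equals $1$ elsewhere.
- The vector $U$ has independent uniform $[0,1]$ entries on the masks and is zero elsewhere.
- The sign vector $\xi$ is uniform on $\{-1,1\}^k$ and independent of $U$. The vector $h^\xi$ equals $2$ on each $v_{i,\xi_i}$, equals $-2\xi_i$ on $u_{\{i\}}$, equals $\sum_i(2\xi_i-1)$ on $u_\emptyset$, and is zero elsewhere.

The Follower uses $y_0$ only if $x=\xi$. At any other action, his nominal total cost does not involve $h^\xi$. The perturbation makes $h^\xi$ visible, but mostly through low-degree polynomials in $x$. The unknown mask costs can imitate these polynomials. ■

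**Theorem 1.** *In Example 2, every realization of $c$ is $\kappa$-stable. Fix any $E$ with entries in $[-\sigma,\sigma]$, and let $\eta=\sigma^{p/4}$. Consider any possibly randomized policy that knows $E$ and the distribution of $c$, and sees each response exactly. It has $\tau>T$ with probability at least $1/2$ in each of the following cases:*

*(i) The costs $z^t$ carry suitably chosen errors of size at most $\eta$, and $T=2^k/16$.*

*(ii) The costs $z^t$ carry standard Gaussian noise, and $T=\min\{2^k,\eta^{-2}\}/16$.*

*(iii) The costs $z^t$ are exact, $E$ vanishes wherever $\bar F$ does, and $T=2^k/16$.*

The distribution of $c$ does not depend on $E$, so these bounds apply to the information setting of Section 2. In part (iii) we may take $p=1$ and $k=\lfloor(n-2)/3\rfloor$. Learning therefore stays exponential if the zero entries of the matrix are left unperturbed.

## 4. Audit Policies

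### 4.1. Definitions

Assume $\eta$-accurate feedback with $0<\eta<1/(8n\kappa^2)$. An *audit* decides whether all pairs in a family $\mathcal B$ of regular pairs are correct. To *play* a pair $(x,I)$ is to play $x$. The audit rejects $\mathcal B$ as soon as the observed basis differs from that of the pair played.

**Step 1 (measure).** Consider the vectors $y(x,I)$ for $(x,I)\in\mathcal B$, together with the scaled unit vectors $\eta e_1,\dots,\eta e_n$. Choose $n$ of these *candidate vectors* with the largest absolute determinant, and make them the columns of a matrix $B$. By Cramer's rule,
$$\|B^{-1}v\|_\infty\le1\quad\text{for every candidate vector }v. \tag{2}$$
Play each pair that contributes a column. Then choose $\tilde c\in[-\kappa,\kappa]^n$ such that, for each pair played, $\tilde c^\top y(x,I)$ is within $\eta$ of the reported cost.

**Step 2 (group).** Let $h_1^\top,\dots,h_n^\top$ be the rows of $\eta B^{-1}$. These vectors describe the uncertainty left by Step 1. The *signature* of a pair $(x,I)$ is
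$$s(I)=\big(\lambda_i(I;h_l)\big)_{i\le m,\ l\le n}\in\mathbb R^{mn}.$$
Let $r=1/(32mn\kappa^3)$. Choose a maximal set of signatures at pairwise distance at least $r$ in the maximum norm. Assign each pair to the *group* of a chosen signature at distance less than $r$ from its own.

**Step 3 (test).** Take each group, and each constraint $i\le m+n$ that occurs in one of its bases. Among the pairs of the group with $i\in I$, play one that minimizes $\lambda_i(I;\tilde c)$. Accept $\mathcal B$ if no pair played is incorrect.

The policy uses audits to find counterexamples to a working estimate $\hat c$. Fix orders on the actions, the constraints and the $n$-element sets of constraints, none of them depending on $E$.

**Definition 2.** The *audit policy* starts with $\hat c=0$ and repeats the following round.

1. For each $x$, let $\hat I(x)$ be the first basis $I$ such that $(x,I)$ is regular and $\bar\lambda(I;\hat c)\ge0$. If some action has no such basis, let $x^\circ$ be the first such action and go to item 4.
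2. Audit $\{(x,\hat I(x)):x\in X\}$. If it is accepted, stop learning and play a maximizer of $b^\top x+d^\top y(x,\hat I(x))$ forever.
3. By bisection, find the first $I$ for which the audit rejects $\{(x,\hat I(x)):\hat I(x)\le I\}$. Let $x^\circ$ be the first action with $\hat I(x^\circ)=I$.
4. Play $x^\circ$ and read its basis $I^\circ$. Take the first $i\in I^\circ$ with $\bar\lambda_i(I^\circ;\hat c)\le0$. Add to $\hat c$ the coefficient vector of the linear function $\bar\lambda_i(I^\circ;\cdot)$.

**Theorem 2.** *Let $c$ be $\kappa$-stable, let the entries of $E$ lie in $[-\sigma_0,\sigma_0]$, and let feedback be $\eta$-accurate with $0<\eta<1/(8n\kappa^2)$.*

*(i) An audit accepts if and only if all its pairs are correct.*

*(ii) The audit policy is well defined and stops within $n^2\kappa^6+1$ rounds. It then knows the response to every action, and its final action is optimal.*

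*(iii) The sequence of audited families depends neither on $E$ nor on the observation errors.*

Stopping is thus a certificate of optimality for every admissible perturbation. Randomness affects only the length of the audits. Part (iii) lets us treat each audited family as fixed before $E$ is drawn.

### 4.2. Convergence of Audit Policies

It remains to bound the number of groups. Differentiating $G_Iy=g_I(x)$ gives
$$\frac{\partial}{\partial F_{ij}}\,h^\top y(x,I)=\lambda_i(I;h)\,y_j(x,I). \tag{3}$$
Suppose that $h^\top y$ is small throughout a family. For a typical $F$ this is no coincidence: it remains true when $F$ moves, after a moderate adjustment of $h$. The right side of (3) must then be close to a linear function of $y$. This is an approximate eigenvector equation.

**Lemma 2.** *Fix a family $\mathcal B$ of regular pairs, $\eta>0$ and $\delta'\in(0,1)$. Let $K=40mn^5/(\sigma\delta')$. With probability at least $1-\delta'$ over $E$, the following holds for every choice of $B$ in Step 1. There are $n\times n$ matrices $M_{il}$, for $i\le m$ and $l\le n$, with entries in $[-K,K]$, such that*
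$$\|M_{il}\,y(x,I)-\lambda_i(I;h_l)\,y(x,I)\|_\infty\le K\eta\qquad\text{for all }(x,I)\in\mathcal B .$$

Exact joint eigenvectors allow at most $n$ different signatures. Approximate ones allow many more, as Example 2 indicates. The next lemma bounds how many. The matrices need not commute or be normal.

**Lemma 3.** *Let $p,q\ge1$ be integers with $\binom{p+q}{q}>n^2$, and let $A\ge\max\{17,n,D,\binom{p+q}{q}\}$ be an integer. Let $S\subseteq[-A,A]^D$ have pairwise distances at least $1/A$ in the maximum norm. Let $M_1,\dots,M_D$ be $n\times n$ matrices with entries in $[-A,A]$. Suppose that each $s\in S$ has a vector $v_s$ with $\|v_s\|_\infty=1$ and*
$$\|M_\nu v_s-s_\nu v_s\|_\infty\le A^{-18p}\qquad(\nu=1,\dots,D).$$
*Then $|S|<A^{18q}$.*

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $\Lambda=mn\kappa/(\sigma\delta)$. Let $p,q\ge1$ be integers with $\binom{p+q}{q}>n^2$, and let $0<\eta\le\Lambda^{-Cp}$. Fix a $\kappa$-stable cost vector. With probability at least $1-\delta$ over $E$, the audit policy under $\eta$-accurate feedback has*
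$$\tau\le\Lambda^{Cq},$$
*whatever the observation errors are.*

### 4.3. Noisy Feedback

Averaging repeated plays converts time into accuracy. Taking $p=q$ balances the two costs.

**Corollary 1.** *Under noisy feedback there is a policy such that, for every fixed $\kappa$-stable cost vector, $\tau\le\Lambda^{O(\log n)}$ with probability at least $1-2\delta$ over $E$ and the noise.*

**Corollary 2.** *Fix $a\ge9$, and consider the instances of Section 2 with $m,\kappa,1/\sigma\le n^a$. Let $T^*$ be the least $T$ such that every such instance has a policy with $\Pr(\tau\le T)\ge3/4$ for each fixed $\kappa$-stable $c$. For large $n$, with implied constants depending on $a$:*

*(i) Under noisy feedback, $n^{\Omega(\log n/\log\log n)}\le T^*\le n^{O(\log n)}$.*

*(ii) Under $n^{-\beta}$-accurate feedback, with $\beta$ a sufficiently large constant, $T^*=\exp(n^{\Theta(1/\beta)})$.*

*(iii) Under $2^{-n^\varepsilon}$-accurate feedback, with $\varepsilon\in(0,1)$ fixed, $T^*\le n^{O(1/\varepsilon)}$.*

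## 5. Concluding Remarks

In a well-conditioned instance, a perturbation that changes no optimal basis can reduce the learning time from exponential to quasi-polynomial, even under noise. In general it cannot make the time polynomial.

The results have limits. Stability is required at every action, which excludes degenerate Followers such as the usual single-pair shortest path formulation. We use it both to certify an accepted family and to keep the audited families independent of the perturbation. We do not know whether it can be removed. The upper bounds also need the response to be observed, and they count periods rather than computation. Finally, a factor of $\log\log n$ separates the exponents in Corollary 2(i).

## Appendix A: Proofs of the Formal Results

**Proof of Lemma 1.** In both the row-sum and the column-sum norm, $\|\bar G_I^{-1}\|\le n\kappa$ and $\|G_I-\bar G_I\|\le n\sigma_0$. The product of these bounds is at most $1/2$. The Neumann series therefore gives
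$$\|G_I^{-1}\|\le2n\kappa,\qquad \|G_I^{-1}-\bar G_I^{-1}\|\le2n^3\kappa^2\sigma_0 .$$
Moreover, $y-\bar y=-G_I^{-1}(G_I-\bar G_I)\bar y$, so $\|y-\bar y\|_\infty\le2n^2\kappa^2\sigma_0$.

Each slack thus changes by at most $5n^3\kappa^3\sigma_0$, and each multiplier of $c$ by at most $2n^3\kappa^3\sigma_0$. Both bounds are at most $1/(2\kappa)$. This proves (i), (ii) and the "only if" part of (iii).

Conversely, if $\lambda(I;c)\ge0$, then $y(x,I)$ is optimal, so it equals the unique response $y(x,I(x;c))$. By (i), the set of constraints tight at this point equals both $I$ and $I(x;c)$. ■

**Proof of Theorem 1.** *Responses.* Let $I_x$ consist of:

- the lower-bound rows of the masks and of the activities $v_{i,x_i}$;
- the sign constraints of $y_0$, of the activities $v_{i,-x_i}$, and of the idle activities.

At the nominal vertex of $I_x$, all other slacks are at least $1$. The multiplier of $y_0\ge0$ is $3k-1-\sum_ic_{v_{i,x_i}}$. It is at least $1$ if $x\ne\xi$, and it equals $-1$ if $x=\xi$. The other multipliers in $I_x$ are activity costs, which lie in $[1,4n]$.

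For $x=\xi$, replace $y_0\ge0$ by $y_0\le1$ in the basis. This constraint has multiplier $1$, and the slacks outside the new basis remain at least $1$. All these basis inverses have entries in $\{0,\pm1\}$, and all coordinates of these vertices are at most $3$. Hence $c$ is $4n$-stable. By Lemma 1, $\xi$ is the only action with positive profit.

*Expansion.* Write $y=y(x,I_x)$ and $\bar y=\bar y(x,I_x)$, viewed as functions of $x$. For $\phi=\sum_\alpha\hat\phi(\alpha)\chi_\alpha$, define
$$\|\phi\|_*=\sum_\alpha|\hat\phi(\alpha)|\,\rho^{-|\alpha|}.$$
This norm is submultiplicative. Let $\Pi$ be the projection onto degrees at most $p$. Then
$$\max_x|(\phi-\Pi\phi)(x)|\le\rho^{p+1}\|\phi\|_* . \tag{4}$$

The equations of $I_x$ read $y=\bar y+D(x)E'y$. Here the row of $E'$ for an activity is the perturbation of its lower-bound row, or zero if it has none. The matrix $D(x)$ is diagonal, with entry $(1+jx_i)/2$ for $v_{i,j}$, entry $1$ for each mask, and entry $0$ otherwise.

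The entries of $D$ have norm at most $1/\rho$, and those of $\bar y$ have norm at most $2/\rho$. Also $\sigma\le(8n^2)^{-4}$. Summing the geometric series gives, for every activity $a$,
$$\|y_a-\bar y_a\|_*\le\frac{4n\sigma}{\rho^2}\le\epsilon_0:=\frac1{16n^3}.$$

*Masking.* Fix $\xi$ and write $h=h^\xi$. Then $\|h\|_1\le7k\le3n$, and
$$h^\top\bar y=\sum_i\big[2(1+\xi_ix_i)-2\xi_i(2+x_i)+2(2\xi_i-1)\big]=0 .$$
Every $\phi$ of degree at most $p$ equals $w^\top\bar y$ for a vector $w=R\phi$ supported on the masks, namely
$$w_\alpha=\hat\phi(\alpha)\rho^{1-|\alpha|}\quad(\alpha\neq\emptyset),\qquad w_\emptyset=\tfrac12\hat\phi(\emptyset)-\sum_{\alpha\ne\emptyset}w_\alpha .$$
Since $\rho\le1/2$, we have $\|R\phi\|_1\le\|\phi\|_*$.

The map $w\mapsto R\Pi[(h-w)^\top(y-\bar y)]$ is therefore an $\epsilon_0$-contraction in $\|\cdot\|_1$. Its fixed point satisfies $\|w\|_1\le2\epsilon_0\|h\|_1\le1/8$. Put $\phi=(h-w)^\top(y-\bar y)$. Then $w^\top\bar y=\Pi\phi$, so
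$$(h-w)^\top y=\phi-\Pi\phi .$$
Since $\|\phi\|_*\le1$, inequality (4) yields
$$\big|c^\top y-(c^0+U+w)^\top y\big|\le\rho^{p+1}\le\eta\qquad\text{for all }x. \tag{5}$$
In case (iii), $y_0=0$ gives $y_a=\bar y_a/(1-E'_{aa})$ for each $a$. Then $\phi$ has degree at most $p$, and the left side of (5) is zero.

*Indistinguishability.* Consider a reference experiment that answers every action $x$ with the response $y(x,I_x)$ and the cost $(c^0+U)^\top y(x,I_x)$, adding noise in case (ii). This experiment does not involve $\xi$. In it, the policy plays $\xi$ by period $T$ with probability at most $T/2^k$.

In case (i), let the real experiment report the cost $(c^0+U+w)^\top y$ whenever $x\ne\xi$, as (5) permits. In case (iii), this is the exact cost. For each $\xi$, the laws of $U+w$ and $U$ are within total variation distance $\|w\|_1\le1/8$. Outside an event of that probability, the two experiments can be coupled to agree until $\xi$ is first played.

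In case (ii), the discrepancy in (5) contributes at most $\eta^2/2$ per period to the Kullback–Leibler divergence. By Pinsker's inequality, it adds at most $\eta\sqrt T/2\le1/8$ to the total variation distance.

In every case, $\xi$ is played by period $T$ with probability at most $1/16+1/8+1/8<1/2$. ■

**Proof of Theorem 2.** *(i)* A rejection exhibits an incorrect pair. Suppose instead that the audit accepts. The pairs played in Step 1 are then correct, so $c$ itself is an admissible choice of $\tilde c$, and $\tilde c$ exists.

Let $h=c-\tilde c$, and let $B_l$ be column $l$ of $B$. If $B_l$ is a response, then $|h^\top B_l|\le2\eta$. If it is a scaled unit vector, then $|h^\top B_l|\le2\kappa\eta$. Hence
$$h=\sum_l a_lh_l,\qquad a_l=h^\top B_l/\eta,\qquad |a_l|\le2\kappa .$$
Let $I$ and $I'$ be bases in the same group. Their signatures differ by less than $2r$, so $|\lambda_i(I;h)-\lambda_i(I';h)|\le4n\kappa r$ for $i\le m$. The entries of $F$ are at most $2\kappa$ in magnitude. By (1), for every $i\le m+n$,
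$$|\lambda_i(I;h)-\lambda_i(I';h)|\le8mn\kappa^2r=\frac1{4\kappa}.$$

Now take any $(x,I)\in\mathcal B$ and $i\in I$. Let $(x',I')$ be the pair played in Step 3 for this group and this $i$. It is correct, and $i\in I'$. By its choice and Lemma 1(ii),
$$\lambda_i(I;c)=\lambda_i(I;\tilde c)+\lambda_i(I;h)\ge\lambda_i(I';\tilde c)+\lambda_i(I';h)-\frac1{4\kappa}\ge\frac1{4\kappa}.$$
Lemma 1(iii) shows that $(x,I)$ is correct.

*(ii)* We first show that the index in item 4 exists. If $x^\circ$ comes from item 1, this follows because $(x^\circ,I^\circ)$ is regular.

Suppose that $x^\circ$ comes from item 3. By (i), some pair with basis $\hat I(x^\circ)$ is incorrect. By Lemma 1(iii), all regular pairs with that basis are incorrect, so $I^\circ\ne\hat I(x^\circ)$. The two bases give distinct nominal vertices, and the vertex of $\hat I(x^\circ)$ minimizes $\hat c^\top y$. Hence the multipliers $\bar\lambda_i(I^\circ;\hat c)$, $i\in I^\circ$, cannot all be positive.

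The vector $u$ added to $\hat c$ is the negative of a column of $\bar G_{I^\circ}^{-1}$. It satisfies $\|u\|_2^2\le n\kappa^2$, $\hat c^\top u\le0$ and $c^\top u\ge1/\kappa$. After $J$ updates, therefore,
$$J/\kappa\le c^\top\hat c\le\sqrt n\,\kappa\cdot\sqrt{Jn}\,\kappa ,$$
which gives $J\le n^2\kappa^6$. When the policy stops, (i) shows that $\hat I(x)=I(x;c)$ for every $x$. Its final action is then optimal.

*(iii)* Items 1–4 select the families and update $\hat c$ using only the nominal data, the audit verdicts and the bases $I(x^\circ;c)$. By (i), each verdict depends only on the family and on the map $I(\cdot\,;c)$. The claim follows by induction. ■

**Proof of Lemma 2.** Fix $(i,j)$ and condition on all entries of $E$ other than $t=E_{ij}$. Primes denote derivatives with respect to $t$.

By Cramer's rule, each candidate vector has the form $(v_0+tv_1)/(1+t\omega)$. Here $\omega$ is zero or an entry of $G_I^{-1}$ at $t=0$, so $|\omega|\le2n\kappa$. The determinant of any $n$-tuple $W$ of candidate vectors is therefore
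$$\Delta_W=P_W/Q_W,\qquad \deg P_W\le n,$$
where $1/2\le Q_W\le2$ and $|Q_W'/Q_W|\le4n^2\kappa$ on $[-\sigma,\sigma]$. Let $\Phi(t)=\max_W|\Delta_W(t)|$. It is at least $\eta^n$, hence positive.

Among the polynomials $P_W$, choose a basis $P_1,\dots,P_N$ of their span with largest absolute determinant, computed in any fixed coordinates on the span. Then $N\le n+1$, and every $P_W$ is a combination of these polynomials with coefficients in $[-1,1]$.

The chosen polynomials have at most $2n^2$ complex roots in total. Let $\varrho=\sigma\delta'/(2mn^3)$. The probability that $t$ lies within $\varrho$ of one of these roots is at most $2n^2\varrho/\sigma=\delta'/(mn)$. Otherwise $|P_l'|\le(n/\varrho)|P_l|\le2n\Phi/\varrho$ for every $l$. Consequently, for every $W$,
$$|\Delta_W'|\le\Big(\frac{8n^2}{\varrho}+4n^2\kappa\Big)\Phi\le\frac{10n^2}{\varrho}\Phi=\frac K2\,\Phi . \tag{6}$$
By a union bound, (6) holds for all $(i,j)$ with probability at least $1-\delta'$. Assume that it does.

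Keep the tuple that forms $B$ fixed while differentiating. For any candidate vector $v$, each entry of $B^{-1}v$ is a ratio $\Delta_W/\det B$, and $|\det B|=\Phi$ at the realized $t$. By (6), $\|(B^{-1}v)'\|_\infty\le K$.

Now $(B^{-1}v)'=B^{-1}v'-B^{-1}B'B^{-1}v$. Multiplying entry $l$ by $\eta$ gives
$$|h_l^\top v'-\mu^\top v|\le K\eta,\qquad\text{where }\mu^\top=h_l^\top B'B^{-1}.$$
The vector $\mu$ does not depend on $v$. Taking $v=\eta e_a$, for which $v'=0$, shows that $|\mu_a|\le K$. Taking $v=y(x,I)$ and using (3) shows that
$$|\lambda_i(I;h_l)\,y_j(x,I)-\mu^\top y(x,I)|\le K\eta .$$
Let $\mu^\top$ be row $j$ of $M_{il}$. ■

**Proof of Lemma 3.** Let $H=\binom{p+q}{q}$, and note that $p,q\le H\le A$. Set $\gamma=A^{-12}$ and $\theta=A^{-11}$. Suppose, for a contradiction, that $S$ contains $N=A^{18q}$ points, and discard any others. We project these points into $\mathbb R^{2q}$ and estimate the volume of a neighborhood of their image in two ways.

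*Step 1: a lower bound on the volume.* Draw $u_1,\dots,u_{2q}$ independently and uniformly from $[-1,1]^D$. Put
$$z_j(s)=A^{-2}u_j^\top s\in[-1,1].$$
Two distinct points of $S$ differ by at least $1/A$ in some coordinate. Hence $|z_j(s)-z_j(s')|\le\gamma$ has probability at most $\gamma A^3=A^{-9}$.

The expected number of pairs with $\|z(s)-z(s')\|_\infty\le\gamma$ is thus at most $N^2A^{-18q}/2=N/2$. Fix vectors $u_j$ for which there are at most $N/2$ such pairs, and delete one point from each. The cubes of side $\gamma$ centered at the remaining points $z(s)$ are disjoint. Their union $\Omega\subseteq[-2,2]^{2q}$ satisfies
$$\operatorname{vol}(\Omega)\ge\tfrac12N\gamma^{2q}=\tfrac12A^{-6q}. \tag{7}$$

*Step 2: polynomials that nearly vanish.* Let $\tilde M_j=A^{-2}\sum_\nu u_{j\nu}M_\nu$. Its row-sum norm is at most $n\le A$, and
$$\|\tilde M_jv_s-z_j(s)v_s\|_\infty\le A^{-18p}.$$
Fix a set $J$ of $q$ coordinates. For each multi-index $\alpha$ on $J$ with $|\alpha|\le p$, form the product $\tilde M^\alpha$ with its factors in a fixed order. Telescoping gives
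$$\|\tilde M^\alpha v_s-z(s)^\alpha v_s\|_\infty\le pA^{p-1}A^{-18p}.$$
There are $H>n^2$ such matrices. Hence $\sum_\alpha a_\alpha\tilde M^\alpha=0$ for some coefficients with $\max_\alpha|a_\alpha|=1$. Apply this identity to $v_s$. The polynomial $P_J(z)=\sum_\alpha a_\alpha z^\alpha$ then satisfies
$$|P_J(z(s))|\le HpA^{p-1}A^{-18p}\le A^{1-17p}\qquad\text{for all }s. \tag{8}$$

*Step 3: thin sets that cover $\Omega$.* For $j\in J$, let $Z_{J,j}$ be the set of $z\in[-2,2]^{2q}$ such that
$$|\partial^\alpha P_J(z)|<\theta\,|\partial_j\partial^\alpha P_J(z)|\quad\text{for some }\alpha .$$
We claim that $\Omega\subseteq\bigcup_{j\in J}Z_{J,j}$.

Suppose that $z$ lies in the cube centered at $z(s)$ but in none of these sets. By induction on $|\alpha|$,
$$|\partial^\alpha P_J(z)|\le\theta^{-|\alpha|}|P_J(z)|\quad\text{for all }\alpha .$$
We use the Taylor expansion of $P_J$ at $z$ twice. First, $\sum_{j\in J}|z_j(s)-z_j|\le q\gamma/2\le\theta/2$. Therefore
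$$|P_J(z(s))|\ge(2-e^{1/2})|P_J(z)|\ge|P_J(z)|/3 .$$
Second, the absolute coefficients of the polynomial $\zeta\mapsto(\zeta-z)^\alpha$ sum to at most $3^{|\alpha|}$, while $P_J$ has a coefficient of magnitude $1$. Therefore
$$1\le H(3/\theta)^p|P_J(z)|\le A^{12p+1}|P_J(z)| .$$
Together with (8), these inequalities give $1\le3A^{2-5p}<1$. This proves the claim.

*Step 4: an upper bound on the volume.* Let $Q$ be a univariate polynomial of degree at most $p$. If $|Q(t)|<\theta|Q'(t)|$, then $t$ is within $p\theta$ of a complex root of $Q$. So every line parallel to axis $j$ meets $Z_{J,j}$ in a set of length at most
$$2Hp^2\theta\le2A^{-8}.$$
Within $[-2,2]^{2q}$, membership in $Z_{J,j}$ depends only on the coordinates in $J$.

Given $z\in\Omega$, start with all $2q$ coordinates and repeat the following for $l=1,\dots,q$. Let $J_l$ be the first $q$ remaining coordinates. Choose $j_l\in J_l$ with $z\in Z_{J_l,j_l}$, and remove $j_l$.

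There are at most $q^q$ possible sequences $(j_1,\dots,j_q)$. For a fixed sequence, compute the volume of $\bigcap_lZ_{J_l,j_l}$ by integrating over $z_{j_1}$, then over $z_{j_2}$, and so on. A removed coordinate does not appear in any later condition. The volume is thus at most $(2A^{-8})^q4^q$. Hence
$$\operatorname{vol}(\Omega)\le(8qA^{-8})^q\le(8/A)^qA^{-6q}<\tfrac12A^{-6q},$$
which contradicts (7). ■

**Proof of Theorem 3.** Decreasing $p$ or $q$, while keeping $\binom{p+q}{q}>n^2$, only strengthens the statement. We may thus assume that $p\le n^2$ and that $q$ is minimal for this $p$. Then
$$\binom{p+q}{q}=\frac{p+q}{q}\binom{p+q-1}{q-1}\le(p+1)n^2\le2n^4 .$$

There are at most $2^{m+n}$ bases, so a round uses at most $m+n+1$ audits. By Theorem 2, the policy audits at most
$$N=(n^2\kappa^6+1)(m+n+1)$$
families, and these families do not depend on $E$. Apply Lemma 2 to each of them with $\delta'=\delta/N$. Its conclusion holds for all of them with probability at least $1-\delta$.

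Let $A=\lceil K\rceil$. Then $A$ is at least each of $17$, $2n^4$, $mn$, $2n\kappa$ and $1/r$, and $A\le\Lambda^{O(1)}$. For a large enough absolute constant $C$, we have $\eta\le A^{-20p}$. In particular $\eta<1/(8n\kappa^2)$, as Theorem 2 requires.

Consider one audit, and let $S$ be the set of nonzero signatures chosen in Step 2. Applying (2) to the vectors $\eta e_a$ gives $\|h_l\|_\infty\le1$. By Lemma 1, $S\subseteq[-2n\kappa,2n\kappa]^{mn}$.

A basis with a nonzero signature contains a row of $F$, so it omits a sign constraint. Lemma 1 then gives $\|y(x,I)\|_\infty\ge1/(2\kappa)$. After normalizing these vectors, the error in Lemma 2 is at most
$$2\kappa K\eta\le A^2\eta\le A^{-18p}.$$
Lemma 3 with $D=mn$ now gives $|S|<A^{18q}$. Including a possible zero signature, there are at most $A^{18q}$ groups.

Each audit thus takes at most $n+(m+n)A^{18q}$ periods, and each round takes at most one period outside its audits. Therefore
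$$\tau\le N\big(n+1+(m+n)A^{18q}\big)+1\le\Lambda^{Cq}$$
for a large enough absolute constant $C$. ■

**Proof of Corollary 1.** Take $p=q=\lfloor2\log_2n\rfloor+1$, so that $\binom{2p}{p}\ge2^p>n^2$. Let $\eta=\Lambda^{-Cp}$ and $T_0=\Lambda^{Cp}$. Run the audit policy, replacing each play by
$$R=\big\lceil2\eta^{-2}\ln\big(2(n+1)T_0/\delta\big)\big\rceil$$
repetitions and averaging the reports. By the Gaussian tail bound and a union bound, the first $T_0$ averaged reports are all $\eta$-accurate with probability at least $1-\delta$. Theorem 3 then gives $\tau\le RT_0+1=\Lambda^{O(\log n)}$ with probability at least $1-2\delta$. ■

**Proof of Corollary 2.** For the upper bounds take $\delta=1/8$, so that $\Lambda=n^{O(1)}$. Part (i) follows from Corollary 1. The other two parts follow from Theorem 3 and the inequality
$$\binom{p+q}{q}\ge\max\{(1+q/p)^p,\ (1+p/q)^q\}.$$
For (ii), take $p=\Theta(\beta)$ and $q=\lceil pn^{2/p}\rceil$. For (iii), take $q=\lceil3/\varepsilon\rceil$ and $p=\lceil qn^{2/q}\rceil$. In the latter case $Cp\log_2\Lambda\le n^\varepsilon$ for large $n$.

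For the lower bounds, use Example 2 with $\sigma=(8n^2)^{-4}$, so that $\eta=(8n^2)^{-p}$. For large $n$ these instances satisfy $m,\kappa,1/\sigma\le n^9$. Note that $\sum_{j\le p}\binom kj\le(k+1)^p$.

For (i), take $k=\lceil(\log_2n)^2\rceil$ and $p=\lfloor\ln n/(3\ln\ln n)\rfloor$. Then $(k+1)^p\le n^{2/3+o(1)}$, so the construction fits within $n$ activities. Theorem 1(ii) gives the bound $n^{\Omega(\log n/\log\log n)}$.

For (ii), take $p=\lceil\beta/2\rceil$ and $k=\lfloor(n/4)^{1/p}\rfloor-1$. Then $\eta\le n^{-\beta}$, and Theorem 1(i) gives the bound $2^k/16$.

In both cases, averaging over $E$ and the random $c$ shows that every policy fails with probability at least $1/2$ on some fixed $\kappa$-stable cost vector. ■
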